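# Time-uniform consistency of the ALVar estimator on non-compact state spaces, and the exact growth rate of its lag

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ALVar estimator of Mastrototaro and Olsson estimates the asymptotic variance of a particle filter online, tracing the genealogy back over a lag that it selects itself. Its consistency has been studied at a fixed time, as the number $N$ of particles grows. We prove that the unmodified estimator is consistent uniformly in time, with error at most $N^{-1/2+o(1)}$ in probability. We also determine the selected lag to first order. At time $n$ it equals $n\wedge(\log N)/(4\gamma)+o(\log N)$, uniformly in $n$, where $\gamma$ is the exponential rate at which the filter forgets. The results apply to auxiliary particle filters driven by random observations and do not require strong mixing. We verify all assumptions for the bootstrap filter mean in the stochastic volatility and linear Gaussian models. An example shows that a non-degeneracy condition is needed even at a fixed time.

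## 1. Introduction

In this paper we analyse the long-term behaviour of an online variance estimator for *sequential Monte Carlo* (SMC) methods, also called *particle filters*. These methods satisfy a central limit theorem [8], but its variance is rarely computable and must be estimated from the particles.

Chan and Lai [6] showed that one run suffices: they group the particles by their ancestors at time zero. The idea was developed in [15, 10]. Since resampling eventually leaves only one such ancestor, Olsson and Douc [17] grouped the particles by their ancestors $\lambda$ generations back, and proved that the asymptotic bias decays geometrically in $\lambda$. Mastrototaro and Olsson [16] removed the need to tune $\lambda$. Their *adaptive-lag variance* (ALVar) *estimator* picks the lag giving the largest estimate, allowing the lag to grow by at most one per iteration.

The main theorem of [16], Theorem 3.3, asserts that for fixed $n$ the lag tends to $n$ and the estimator is consistent as $N\to\infty$. In that limit ALVar coincides with the Chan–Lai estimator. The theorem therefore says nothing about the long runs for which the method was designed. For these, [16] gives a heuristic and simulations suggesting a lag of order $\log N$.

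Error bounds for related estimators were obtained in [13] and recently in [5], again at a fixed horizon. On non-compact spaces, time-uniform results are available for the asymptotic variance [9], for the asymptotic bias of the fixed-lag estimator [17], and for the particle approximation itself [18, 7]. They do not control the sampling error of a variance estimator.

We prove that the ALVar estimator is consistent uniformly in time, at nearly the Monte Carlo rate. We also prove the logarithmic law and identify its constant. The assumptions cover both state-space models studied in [16], where the state space is non-compact, the potentials are not bounded below and the test function is unbounded.

In such models an outlying observation can reduce the genealogy to a few lines. The main task is thus to show that the algorithm recovers quickly from an *arbitrary* genealogy. We show that Monte Carlo noise forces this recovery.

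Section 2 describes the setting. Section 3 contains the main theorem, and Section 4 applies it to state-space models. The supporting propositions are proved in Appendices A–C.

## 2. Preliminaries

### 2.1. Notation

We write $[\![m,n]\!]=\{m,\dots,n\}$, and $\|f\|$ for the supremum norm. For vectors, $|\cdot|_p$ is the $\ell^p$ norm and $|\cdot|=|\cdot|_2$. The standard basis is $(e_u)$, and $\mathbf 1$ is the vector of ones. For matrices, $\|A\|_F$ is the Frobenius norm, and inequalities are entrywise. The entrywise square of a matrix or vector $A$ is $A^{(2)}$.

A sequence $(\Xi_n)$ of nonnegative random variables is *moderate* if $\sup_n\mathbb E\,\Xi_n^p<\infty$ for all $p$. In that case, for every $\rho\in(0,1)$,

$$\log\sum_{j\le n}\rho^{n-j}e^{\Xi_j}\quad\text{is moderate.}\tag{2.1}$$

Indeed, $\Xi_n^*=\max_{j\le n}\Xi_j/\sqrt{1+n-j}$ is moderate, as one sees by summing $p$th powers, and the logarithm is at most $C(1+\Xi_n^*)^2$.

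### 2.2. Model setup

On measurable spaces $(\mathsf X_n)$, consider an initial law $\eta_0$, Markov kernels $M_n$, bounded positive potentials $g_n$, bounded positive weight functions $\omega_n$, and test functions $h_n$. All of these may depend measurably on a random element $Y$, the observation record. Define recursively

$$Q_nf=\frac{g_nM_nf}{\eta_ng_n},\qquad \eta_{n+1}=\eta_nQ_n,\qquad \phi_nh=\frac{\eta_n(\omega_nh)}{\eta_n\omega_n}.$$

Set $Q_{m,n}=Q_m\cdots Q_{n-1}$, with $Q_{n,n}$ the identity, and

$$G_n=\omega_n/\eta_n\omega_n,\qquad F_n=G_n\,(h_n-\phi_nh_n).$$

**Assumption 1.** There are $\rho\in(0,1)$ and functions $K_n\ge1$ of $Y$, with $(\log K_n)$ moderate, such that for all $m\le n$,

$$\|G_n\|\vee\|F_n\|\le K_n,\qquad \|Q_{m,n}1\|\le K_m,$$

$$\|Q_{m,n}f\|\le K_mK_n\rho^{n-m}\|f\|\quad\text{whenever }\eta_nf=0.$$

The variables $K_n$ need not be integrable, and $h_n$ need not be bounded.

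### 2.3. Sequential Monte Carlo methods

Given $Y$, the particles $(\xi_0^i)_{i=1}^N$ are i.i.d. with law $\eta_0$. Let $\mathcal F_n$ be generated by $Y$ and the algorithm up to time $n$. Given $\mathcal F_n$, the pairs $(I^i_{n+1},\xi^i_{n+1})$ are i.i.d. The index $I_{n+1}^i$ equals $j$ with probability proportional to $g_n(\xi_n^j)$, and then $\xi_{n+1}^i\sim M_n(\xi_n^{j},\cdot)$. Let $\eta_n^N$ be the empirical measure of the particles and $\phi_n^Nh=\eta_n^N(\omega_nh)/\eta_n^N\omega_n$.

The bootstrap filter is the case $\omega_n=g_n$. The auxiliary particle filter also has this form [16, Appendix A]. There a particle is a pair of consecutive states, $\omega_n$ is its importance weight, and $g_n$ is $\omega_n$ times the adjustment multiplier.

Throughout, $\mathbb P$ is the joint law of $Y$ and the algorithm. Events $\mathcal A_{n,N}$ hold *with uniformly high probability* (w.u.h.p.) if $\inf_n\mathbb P(\mathcal A_{n,N})\to1$ as $N\to\infty$.

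Our second assumption is a tightness condition in the spirit of [18]. It says that the particles do not lose the signal.

**Assumption 2.** The family $\{1/\eta_m^N(Q_{m,n}1):N\ge1,\ m\le n\}$ is tight.

### 2.4. Estimation of the asymptotic variance

Given $Y$, the asymptotic variance of $\sqrt N(\phi_n^Nh_n-\phi_nh_n)$ is

$$\sigma_n^2=\sum_{m=0}^nv_{m,n},\qquad v_{m,n}=\eta_m\big[(Q_{m,n}F_n)^2\big].$$

Assumption 1 gives $v_{m,n}\le K_m^2K_n^4\rho^{2(n-m)}$. By (2.1), there are $\Theta_n\ge K_n$, with $(\log\Theta_n)$ moderate, such that

$$\sum_{m\le n-\lambda}v_{m,n}\le\Theta_n\rho^\lambda,\qquad\lambda\ge0.\tag{2.2}$$

Let $E_{m,n}^i$ be the index of the time-$m$ ancestor of $\xi_n^i$. For $\lambda\le n$, the estimator of [17] is

$$\hat\sigma^2_{n,\lambda}=N\sum_{u=1}^N\Bigg(\sum_{i:E^i_{n-\lambda,n}=u}\frac{\omega_n(\xi_n^i)}{\sum_j\omega_n(\xi_n^j)}\{h_n(\xi_n^i)-\phi_n^Nh_n\}\Bigg)^2 .$$

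Put $W=\lceil(\log N)^6\rceil$. The next result is proved in Appendix A.

**Proposition 2.1.** *Let Assumptions 1 and 2 hold, and let $\epsilon>0$. Then, w.u.h.p.,*

$$\Big|\hat\sigma^2_{k,k-s}-\sum_{j=s}^kv_{j,k}\Big|\le N^{-1/2+\epsilon}\quad\text{for all }(n-W)\vee0\le s\le k\le n.$$

## 3. Main results

### 3.1. The ALVar estimator

The algorithm of [16] sets $\lambda_0=0$, chooses

$$\lambda_{n+1}\in\operatorname*{arg\,max}_{\lambda\in[\![0,\lambda_n+1]\!]}\hat\sigma^2_{n+1,\lambda},$$

and reports $\hat\sigma^2_{n,\lambda_n}$ at time $n$. Ties may be broken by any rule. We call $R_n=n-\lambda_n$ the *root*. It is nondecreasing, and $R_n$ maximises $m\mapsto\hat\sigma^2_{n,n-m}$ over $[\![R_{n-1},n]\!]$.

### 3.2. Theoretical results

#### 3.2.1. Consistency and growth of the lag

A generation that the root has passed is never used again. We therefore need each generation to contribute to the variance.

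**Assumption 3.** For every $\lambda\ge0$, the family $\{1/v_{m,m+\lambda}:m\ge0\}$ is tight.

The sharp statements use a stronger condition, which defines the forgetting rate.

**Assumption 4.** There is $\gamma\in(0,\infty)$ such that, for every $\epsilon>0$,

$$\lim_{L\to\infty}\ \sup_m\ \mathbb P\Big(\max_{0\le\lambda\le L}|\log v_{m,m+\lambda}+2\gamma\lambda|>\epsilon L\Big)=0 .$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $\epsilon>0$.*

*(i) Under Assumption 3,*

$$\lim_{N\to\infty}\sup_{n\ge0}\mathbb P\big(|\hat\sigma^2_{n,\lambda_n}-\sigma_n^2|>\epsilon\big)=0,$$

*and $\lambda_n\le(1+\epsilon)\log N/(4\log(1/\rho))$ w.u.h.p.*

*(ii) Under Assumption 4,*

$$\lim_{N\to\infty}\sup_{n\ge0}\mathbb P\big(|\hat\sigma^2_{n,\lambda_n}-\sigma_n^2|>N^{-1/2+\epsilon}\big)=0,$$

$$\lim_{N\to\infty}\sup_{n\ge0}\mathbb P\Big(\Big|\lambda_n-\Big(n\wedge\frac{\log N}{4\gamma}\Big)\Big|>\epsilon\log N\Big)=0.$$

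The exponent $1/2$ cannot be improved in general, since $\hat\sigma^2_{0,0}$ is an ordinary sample variance when $\omega_0\equiv1$.

The main ingredient is the following upper bound, proved in Appendix B.

**Proposition 3.2.** *Let Assumptions 1–3 hold. Let $\gamma_0>0$ be such that, for all $C,\epsilon>0$,*

$$\lim_{N\to\infty}\sup_s\mathbb P\big(v_{s,s+\lambda}>N^\epsilon e^{-2\gamma_0\lambda}\text{ for some }\lambda\le C\log N\big)=0.\tag{3.1}$$

*Then, for every $\epsilon>0$, $\lambda_n\le(1+\epsilon)\log N/(4\gamma_0)$ w.u.h.p.*

*Proof of Theorem 3.1.* We may take $\epsilon<1$. By Markov's inequality, the maximum of $K_j$ over a deterministic set of $O(W)$ times is at most $N^c$ with probability tending to one. This holds for every $c>0$, uniformly in the set. Hence Assumption 1 gives (3.1) with $\gamma_0=\log(1/\rho)$. Assumption 4 gives it with $\gamma_0=\gamma$. This proves both upper bounds on $\lambda_n$.

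Next let $\Lambda\le n\wedge W$ be deterministic and put $m=n-\Lambda$. Suppose that, for some $c>0$,

$$\min_{k\in[\![m,n]\!]}v_{m,k}\ge N^{-1/2+c}\quad\text{w.u.h.p.}\tag{3.2}$$

By Proposition 2.1, w.u.h.p. $\hat\sigma^2_{k,k-m}>\hat\sigma^2_{k,k-m'}$ for all $m<m'\le k\le n$. Since $R_m\le m$, induction on $k$ gives $R_n\le m$, that is, $\lambda_n\ge\Lambda$. As also $\lambda_n\le W$ w.u.h.p., Proposition 2.1 yields

$$|\hat\sigma^2_{n,\lambda_n}-\sigma_n^2|\le N^{-1/2+\epsilon/4}+\sum_{j<m}v_{j,n}\quad\text{w.u.h.p.}\tag{3.3}$$

For (i), take $\Lambda=n\wedge\Lambda_0$ with $\Lambda_0$ fixed. Assumption 3 gives (3.2). The sum in (3.3) is at most $\Theta_n\rho^{\Lambda_0}$. Since $(\Theta_n)$ is tight and $\Lambda_0$ is arbitrary, (i) follows.

For (ii), take $\Lambda=n\wedge\lfloor(1-\epsilon)\log N/(4\gamma)\rfloor$. Assumption 4 gives (3.2) with $c=\epsilon/4$, and thus the lower bound on $\lambda_n$. If $m=0$, the sum in (3.3) is empty. Otherwise $v_{m,n}\le N^{-1/2+\epsilon}$ w.u.h.p. The inequality $(Q_{j,m}f)^2\le Q_{j,m}1\cdot Q_{j,m}f^2$ gives $v_{j,n}\le K_jv_{m,n}$ for $j\le m$. Therefore

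$$\sum_{j<m}v_{j,n}\le v_{m,n}\sum_{(n-W)\vee0\le j<m}K_j+\Theta_n\rho^W\le N^{-1/2+2\epsilon}\quad\text{w.u.h.p.}$$

Since $\epsilon$ is arbitrary, the proof is complete. ∎

#### 3.2.2. The need for non-degeneracy

We will use Bonami's inequality [2]: a polynomial $p$ of degree at most two in independent uniform signs satisfies $\|p\|_{L^4}\le3\|p\|_{L^2}$. By Hölder's inequality,

$$\|p\|_{L^2}\le9\|p\|_{L^1}.\tag{3.4}$$

**Example 1.** Let $\mathsf X_n=\{-1,1\}^2$ and $g_n=\omega_n=1$, and let $\eta_0$ be uniform. The kernel flips the first coordinate with probability $(1-a)/2$, where $0<a<1$, and redraws the second uniformly. Let $h_1$ be the second coordinate, and let every other $h_n$ be the first. Assumptions 1 and 2 hold, but $v_{0,1}=0$.

Let $x_i$ be the second coordinate of $\xi_1^i$, and let $\bar x$ be the average of the $x_i$. Then

$$p:=N(\hat\sigma^2_{1,1}-\hat\sigma^2_{1,0})=\sum_{i\ne j:\ I_1^i=I_1^j}(x_i-\bar x)(x_j-\bar x).$$

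Condition on the indices. With probability tending to one the sum is nonempty, and then $\mathbb Ep<0$. By (3.4), $\mathbb Ep^-\ge\|p\|_{L^2}/18$, so $\mathbb P(p<0)\ge1/324$ by the Cauchy–Schwarz inequality.

On $\{p<0\}$ we have $\lambda_1=0$ and $\lambda_2\le1$. Hence $\hat\sigma^2_{2,\lambda_2}\le1+a^2+o_{\mathbb P}(1)$ on this event, whereas $\sigma_2^2=1+a^2+a^4$. The estimator is inconsistent at time 2.

Thus Assumption 3 cannot simply be dropped. The example also satisfies the stated hypotheses of [16, Theorem 3.3], so that theorem needs an extra condition. Its proof is valid when $v_{0,k}>0$ for all $k\in[\![1,n]\!]$, because the limits compared there are then strictly ordered.

## 4. Illustrations

Let $M_n$ be the kernel of the real chain $X_{n+1}=aX_n+\sigma_uU_{n+1}$, where $0<a<1$, $\sigma_u>0$, and the $U_n$ are independent standard Gaussian variables. Let $\eta_0$ be its stationary law. Consider the bootstrap filter with

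$$g_n(x)=\omega_n(x)=e^{-\psi(x-z_n)},\qquad h_n(x)=x,$$

where $(z_n)$ is a function of $Y$. The following result is proved in Appendix C.

**Proposition 4.1.** *Let $\psi:\mathbb R\to[0,\infty)$ be convex, with $\psi(0)=0$ and $\psi(x)\to\infty$ as $|x|\to\infty$. Let $(z_n)$ be stationary and ergodic. Suppose that, for some $C$, the variable $\sup_xe^{-C|x|}\psi(x-z_0)$ has moments of all orders. Then Assumptions 1–4 hold, with $\rho=a$ and*

$$\gamma=-\lim_{n\to\infty}\frac1n\log\kappa_{0,n}\ \ge\ \log(1/a)\qquad\text{a.s.}$$

*Here $\kappa_{m,n}$ is the derivative at $x=0$ of the time-$n$ mean of the filter started from the point $x$ at time $m$.*

The observations need not come from the model used by the filter.

### 4.1. Stochastic volatility model

Let $Y_n=b\,e^{X_n/2}V_n$, with $(V_n)$ independent standard Gaussian noise. Up to a factor not depending on $x$, the likelihood has the above form with

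$$\psi(x)=(x+e^{-x}-1)/2,\qquad z_n=\log(Y_n^2/b^2).$$

Both $|z_0|$ and $e^{z_0}$ have all moments. Hence every conclusion of Theorem 3.1 holds.

### 4.2. Linear Gaussian model

Let $Y_n=bX_n+\sigma_vV_n$ with $b\neq0$. Then $\psi(x)=cx^2/2$, where $c=b^2/\sigma_v^2$, and $z_n=Y_n/b$. The Kalman recursion gives $\kappa_{0,n}=\prod_{j=1}^na/(1+cP_j)$. The predictor variances $P_j$ converge to the positive solution of $P=\sigma_u^2+a^2P/(1+cP)$. Thus Theorem 3.1 holds with

$$\gamma=\log\frac{1+cP}{a}.$$

For the parameters $(a,b,\sigma_u,\sigma_v)=(0.98,1,0.2,1)$ of [16], the constant $1/(4\gamma)$ is about $1.23$.

As an informal check, one can apply this formula to the volatility model of [16], taking for $c$ the Fisher information $1/2$. This gives $1/(4\gamma)\approx2.07$. The average lags reported there are about $14$, $19$ and $24$ for $N=10^3$, $10^4$ and $10^5$, a slope of about $2.17$ in $\log N$.

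## Appendix A. Proof of Proposition 2.1

### A.1. Localisation

It suffices to argue along an arbitrary sequence $n=n(N)$. Put

$$\ell=\log N,\qquad\bar K=e^{\ell^{1/8}},\qquad n_0=(n-2W)\vee0,\qquad\mathcal T=[\![(n-W)\vee0,n]\!].$$

By Assumptions 1 and 2, the following event has probability tending to one:

- $\Theta_j\le\bar K$ for all $j\in[\![n_0,n]\!]$;
- if $n_0>0$, then $\eta^N_{n_0}(Q_{n_0,n}1)\ge1/\bar K$.

In Appendices A and B we work on this event. We condition on $Y$ and, if $n_0>0$, on $\mathcal F_{n_0}$. All estimates are uniform in the conditioning. In particular, nothing is assumed about the genealogy before time $n_0$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-p})$ for every $p$. We write $U\prec V$, or $U=O_\prec(V)$, if $|U|\le\bar K^CV$ w.o.p. for some constant $C$. These bounds will be uniform in all indices, so polynomially many of them hold simultaneously. Note that $\ell^C\le\bar K$ and $\bar K^C\le N^c$ for large $N$, whatever $C,c>0$.

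Freedman's inequality [11] states that a martingale with increments bounded by $b$ and predictable variation at most $V$ ever moves by $x$ or more with probability at most $2\exp(-x^2/(2V+2bx))$. Its maximal displacement is thus at most $\ell^2(\sqrt V+b)$ w.o.p. When these bounds follow from predictable conditions that hold w.o.p., we stop the martingale before the first failure.

Let $H_j=Q_{j,n}1$, so that $\eta_jH_j=1$. Applying Assumption 1 to $f-(\eta_kf)H_k$ gives

$$\|Q_{j,k}f-(\eta_kf)H_j\|\le2\bar K^3\rho^{k-j}\|f\|,\qquad n_0\le j\le k\le n.\tag{A.1}$$

Set $Z_{n_0}=1/\eta_{n_0}^NH_{n_0}$ if $n_0>0$, and $Z_{n_0}=1$ otherwise. Let $Z_{j+1}=Z_j\,\eta_j^N(Q_j1)$, which is $\mathcal F_j$-measurable. For a reference time $s\le k$, define the vectors

$$S_k(f)=S^s_k(f)=\sum_{i=1}^N\zeta_k^i,\qquad\zeta_k^i=Z_kf(\xi_k^i)\,e_{E^i_{s,k}},\qquad D_k(f)=S_k(f)-S_s(Q_{s,k}f).$$

For $k>s$, the $\zeta_k^i$ are i.i.d. given $\mathcal F_{k-1}$, with conditional moments

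$$\mathbb E\,\zeta_k^i=\frac{S_{k-1}(Q_{k-1}f)}N,\qquad\mathbb E\,\zeta_k^i(\zeta_k^i)^\top=\frac{Z_k}N\operatorname{Diag}S_{k-1}(Q_{k-1}f^2).\tag{A.2}$$

Hence $j\mapsto S_j(Q_{j,k}f)$ is a martingale. We refine it by revealing the particles of each generation one at a time.

### A.2. Linear and quadratic forms

**Lemma A.1.** *Let $s\le k$ belong to $\mathcal T$, and let $\|f\|\le1$.*

*(i) $Z_k-1\prec N^{-1/2}$ and $\eta_k^Nf-\eta_kf\prec N^{-1/2}$.*

*(ii) Let $f\ge0$, let $\mathcal C\subset[\![1,N]\!]$ be $\mathcal F_s$-measurable, and put $\mu=\langle\mathbf 1_{\mathcal C},S_s(Q_{s,k}f)\rangle$. Then $\langle\mathbf 1_{\mathcal C},S_k(f)\rangle-\mu\prec\sqrt\mu+1$.*

*In particular, $|S_k(f)|_\infty\prec1$ for $f$ of any sign.*

*Proof.* (i) For $k\in[\![n_0,n]\!]$, consider the martingale $j\mapsto Z_j\eta_j^N(Q_{j,k}f)$, started at $n_0$. Stop it before the first generation with $Z_j>2\bar K^2$. It has at most $2WN$ refined increments, each bounded by $4\bar K^3/N$. It therefore moves by $O_\prec(N^{-1/2})$.

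For $f=1$ it starts at or below $\bar K^2$, and its value at time $k-1$ is $Z_k$. So w.o.p. no stopping occurs. For $k\in\mathcal T$, the initial value is $\eta_kf+O_\prec(N^{-1/2})$. This follows from (A.1) if $n_0>0$, and from Hoeffding's inequality if $n_0=0$. Take first $f=1$ and then a general $f$.

(ii) Let $\mu_j=\langle\mathbf 1_{\mathcal C},S_j(Q_{j,k}f)\rangle$. While $Z_j\le2$, the refined increments are at most $2\bar K$. By (A.2), generation $j$ adds at most $2\bar K\mu_{j-1}$ to the predictable variation. Stop once $\mu_j>2\mu+\bar K^2$. The displacement is then w.o.p. at most

$$\ell^2\Big(\sqrt{2\bar KW(2\mu+\bar K^2)}+2\bar K\Big).$$

For large $N$ this is less than $\mu+\bar K^2$, so no stopping occurs. For the last assertion, take $\mathcal C$ to be a singleton. ∎

The second part of the next lemma is a bound of Hanson–Wright type [12].

**Lemma A.2.** *Let $s\le k$ belong to $\mathcal T$, and let $\|f\|,\|f'\|\le1$. Let the vector $b$ and the symmetric matrix $A$ be $\mathcal F_s$-measurable.*

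*(i) $\langle b,D_k(f)\rangle\prec|b|$ and $|AD_k(f)|\prec\|A\|_F$.*

*(ii) With $V=\sum_{j=s+1}^kQ_{s,j}(Q_{j,k}f\cdot Q_{j,k}f')$,*

$$\langle D_k(f),AD_k(f')\rangle=\langle\operatorname{diag}A,S_s(V)\rangle+O_\prec(\|A\|_F).$$

*Proof.* Write $D_k(f)=\sum_td_t$, where $d_t=\zeta_t-\mu_t$ are the refined increments and $\mu_t$ is the conditional mean of $\zeta_t$. There are at most $WN$ of them. By (A.2) and Lemma A.1, we have the predictable bounds $|d_t|\prec1$ and $|\mu_t|\prec N^{-1/2}$, and the conditional covariance of $d_t$ has operator norm $O_\prec(1/N)$.

Let $b_t$ be predictable vectors with $|b_t|\prec\beta$, where $\beta$ is $\mathcal F_s$-measurable. Freedman's inequality gives

$$\max_{t'}\Big|\sum_{t\le t'}\langle b_t,d_t\rangle\Big|\prec\beta.\tag{A.3}$$

Applied to $b$ and to the rows of $A$, this proves (i), for all partial sums as well.

For (ii), expand the form as $\sum_{t,t'}\langle d_t,Ad'_{t'}\rangle$. The parts $t<t'$ and $t>t'$ are $O_\prec(\|A\|_F)$, by (i) and (A.3). On the diagonal,

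$$\langle d_t,Ad_t'\rangle=\langle\zeta_t,A\zeta_t'\rangle-\langle A\mu_t,d_t'\rangle-\langle A\mu'_t,d_t\rangle-\langle\mu_t,A\mu_t'\rangle .$$

The last three terms sum to $O_\prec(\|A\|_F)$, by (A.3) and the bound on $\mu_t$. Summed over generation $j$, the first term equals

$$Z_j\big\langle\operatorname{diag}A,\,S_j(Q_{j,k}f\cdot Q_{j,k}f')\big\rangle.$$

By Lemma A.1 and part (i), replacing $Z_j$ by $1$ and $S_j(\cdot)$ by $S_s(Q_{s,j}\,\cdot)$ costs $O_\prec(\|A\|_F)$. ∎

*Proof of Proposition 2.1.* Lemma A.2 with $A$ the identity, together with Lemma A.1(i), gives

$$|S_k^s(f)|^2=N\sum_{j=s}^k\eta_j[(Q_{j,k}f)^2]+O_\prec(\|f\|^2\sqrt N).\tag{A.4}$$

Let $\Delta_k=\phi_k^Nh_k-\phi_kh_k=\eta_k^NF_k/\eta_k^NG_k$, so that $\Delta_k\prec N^{-1/2}$. By definition,

$$\hat\sigma^2_{k,k-s}=\frac{N|z|^2}{\langle\mathbf 1,S_k(G_k)\rangle^2},\qquad z=S_k(F_k)-\Delta_kS_k(G_k).\tag{A.5}$$

Lemma A.1 gives $|z|^2=|S_k(F_k)|^2+O_\prec(\sqrt N)$ and $\langle\mathbf 1,S_k(G_k)\rangle=N+O_\prec(\sqrt N)$. Now apply (A.4). ∎

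## Appendix B. Proof of Proposition 3.2

Put $r=\lceil\ell^{1/4}\rceil$ and $\delta=\rho^r$. For all $C,c>0$, we have $\bar K^C\delta\to0$, and $N^{-c}\le\delta$ for large $N$.

We will divide the generations before a reference time $s$ into cells. At suitable times, with probability bounded below, generation $s$ gives a larger estimate than every generation of a prescribed cell. The root is thereby driven out of one cell after another.

### B.1. Dividing the genealogy into cells

Fix $s\ge1$ with $n-W/2\le s\le n$. For $m<s$, an *$m$-family* is a class of particles at time $s$ with a common time-$m$ ancestor. Let $A_m(u,u')=1$ if $u\ne u'$ belong to the same $m$-family, and $A_m(u,u')=0$ otherwise. Define

$$w=S_s(H_s),\qquad T_m=\langle w,A_mw\rangle,\qquad w(\mathcal C)=\sum_{u\in\mathcal C}w_u.$$

These quantities are $\mathcal F_s$-measurable, and $A_m$ and $T_m$ are nonincreasing in $m$. Since the partitions are nested, there are at most $N$ distinct matrices $A_m$.

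We have $|w|_\infty\prec1$ and $|w|_1=N+O_\prec(\sqrt N)$. By (A.4),

$$T_{s-1}=|S_s^{s-1}(H_s)|^2-|S_s^s(H_s)|^2=N\eta_{s-1}(H_{s-1}^2)+O_\prec(\sqrt N).$$

As $\eta_{s-1}(H_{s-1}^2)\ge1$, it follows that w.o.p.

$$N/2\le T_m\le2N^2\qquad\text{for all }m<s.\tag{B.1}$$

**Lemma B.1.** *If $m\in\mathcal T$, every $m$-family has size $O_\prec(1)$. Moreover, simultaneously for all $m<s$, $\sum_{\mathcal C}(\#\mathcal C)^2\prec T_m$, where the sum runs over the $m$-families.*

*Proof.* The first claim is the bound $|S_s^m(1)|_\infty\prec1$.

Suppose that $m<s_1:=n-W$. An $m$-family $\mathcal C$ consists of the descendants of an $\mathcal F_{s_1}$-measurable set $\mathcal C'$ of particles at time $s_1$. As $m$ varies, at most $2N$ such sets occur. We have

$$Z_s\,\#\mathcal C=\langle\mathbf 1_{\mathcal C'},S_s^{s_1}(1)\rangle,\qquad w(\mathcal C)=\langle\mathbf 1_{\mathcal C'},S_s^{s_1}(H_s)\rangle.$$

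By (A.1), their conditional means given $\mathcal F_{s_1}$ differ by at most $1$ w.o.p. If $\mu$ is either mean, Lemma A.1(ii) gives $\#\mathcal C\prec\mu+1$ and $w(\mathcal C)\ge\mu/2-O_\prec(1)$.

Thus $\#\mathcal C\prec1+w(\mathcal C)$ for every $m<s$. Finally, $\sum_{\mathcal C}w(\mathcal C)^2=T_m+|w|^2$, and (B.1) completes the proof. ∎

Fix a deterministic $m_0<s$, and let $\beta$ be the largest size of an $m_0$-family. Let $L$ be a deterministic integer with $L\to\infty$ and $L=O(\ell)$, such that there are at most $2^{L-1}$ distinct matrices $A_m$ with $m_0\le m<s$. The *cells* are the intervals

$$J_i=\big\{m\in[\![m_0,s-1]\!]:(1+L^{-3})^i\le2T_m/N<(1+L^{-3})^{i+1}\big\},\qquad i\ge0.$$

### B.2. Leaving one cell

Fix $\theta\in(0,1)$, and call a time $k$ *good* if $v_{k,k}\ge\theta(1\vee\sigma_k^2)$. This depends on $Y$ only.

**Lemma B.2.** *Let $k\in[\![s+2r,n]\!]$ be good, and suppose that $x=S_s(Q_{s,k}F_k)$ satisfies*

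$$\beta|x|^2\prec\delta^2\sqrt N.\tag{B.2}$$

*Then, for every $i$, w.o.p.,*

$$\mathbb P\big(\hat\sigma^2_{k,k-m}<\hat\sigma^2_{k,k-s}\text{ for all }m\in J_i\ \big|\ \mathcal F_{k-r}\big)\ge10^{-7}\theta^2.$$

*Proof.* We may assume that $J=J_i$ is nonempty. Put

$$m_-=\min J,\qquad m_+=\max J,\qquad\tau=T_{m_+},\qquad t=k-r,\qquad f_j=Q_{j,k}F_k.$$

Then $N/2\le\tau\le T_m\le(1+L^{-3})\tau$ on $J$. Also $S_j(f_j)=x+D_j(f_j)$ and $\|f_j\|\prec\rho^{k-j}$.

**Step 1: centred matrices.** Let $\Pi=I-w\mathbf 1^\top/|w|_1$. For a symmetric zero–one matrix $A\le A_{m_-}$, put $T=\langle w,Aw\rangle$ and $\alpha=Aw/|w|_1$. Then

$$(\Pi^\top A\Pi)(u,u')=A(u,u')-\alpha_u-\alpha_{u'}+T/|w|_1^2.$$

Let $A^\circ$ be this matrix with its diagonal set to zero. The map $A\mapsto A^\circ$ is linear. Define

$$\bar\alpha=|A_{m_-}w|_\infty/|w|_1\le1,\qquad\bar A=A_{m_-}+3\bar\alpha\mathbf 1\mathbf 1^\top.$$

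If several such matrices $A$ have sum at most $A_{m_-}$, then the entrywise moduli of the matrices $\Pi^\top A\Pi$ have sum at most $\bar A$.

By Lemma B.1, the largest $m_-$-family has size $O_\prec(\beta\wedge\sqrt\tau)$. Hence

$$N\bar\alpha\prec\sqrt\tau,\qquad|\bar A\mathbf 1|_\infty\prec\beta\wedge\sqrt\tau,\qquad\|\bar A\|_F^2\prec\tau.\tag{B.3}$$

The entries of $\bar A$ are at most $4$, and its operator norm is at most its largest row sum. So (B.2) gives, for the vector $\bar x=(|x_u|)_u$,

$$\langle\bar x,\bar A\bar x\rangle\prec\delta\sqrt\tau,\qquad|\bar A\bar x|\prec\delta\sqrt\tau.\tag{B.4}$$

Write $[B]^2=\langle w,B^{(2)}w\rangle$. Expanding the square gives

$$[\Pi^\top A\Pi]^2=T-2|w|_1\sum_uw_u\alpha_u^2+T^2/|w|_1^2.$$

The diagonal contributes $O_\prec(\tau/N)$ to this quantity. Since $|w|_1\sum_uw_u\alpha_u=T$, and by the Cauchy–Schwarz inequality,

$$T(1-2|\alpha|_\infty)-O_\prec(\tau/N)\le[A^\circ]^2\le T.\tag{B.5}$$

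**Step 2: reduction to a martingale.** Let $m\in J$, and let $z$ be as in (A.5). The difference $\hat\sigma^2_{k,k-m}-\hat\sigma^2_{k,k-s}$ has the sign of $\langle z,A_mz\rangle$. Since $\langle\mathbf 1,z\rangle=0$, we have $\Pi z=z$, so we may replace $A_m$ by $A'=\Pi^\top A_m\Pi$. Since $\Pi w=0$, we may then replace $z$ by

$$x+D_k(F_k)-\Delta_ky-\Delta_kD_k(G_k),\qquad y=S_s(Q_{s,k}G_k)-w.$$

By (A.1), $|\Delta_ky|\prec\delta$. Lemma A.2(i), (B.3) and (B.4) show that every term containing $x$ or $y$ is $O_\prec(\delta\sqrt\tau)$. So are the remaining terms containing $\Delta_k$, by Lemma A.2(ii) and $|\operatorname{diag}A'|_1\prec\sqrt\tau$. Therefore

$$\langle z,A_mz\rangle=\langle S_k(F_k),A'S_k(F_k)\rangle+O_\prec(\delta\sqrt\tau).$$

Apply Lemma A.2(ii) to the diagonal part of $A'$, whose Frobenius norm is $O_\prec(\sqrt{\tau/N})$. By (A.1) and (2.2),

$$\Big\|\sum_{j=s+1}^kQ_{s,j}(f_j^2)-\sigma_k^2H_s\Big\|\prec\delta.$$

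Moreover, $\langle\operatorname{diag}A',w\rangle=-T_m/|w|_1$. The diagonal part thus contributes $-\sigma_k^2T_m/|w|_1+O_\prec(\delta\sqrt\tau)$.

For a symmetric $\mathcal F_s$-measurable matrix $B$ with zero diagonal, let

$$U_j=\langle S_j(f_j),BS_j(f_j)\rangle=\sum_{i\ne i'}\langle\zeta_j^i,B\zeta_j^{i'}\rangle.$$

By (A.2), $\mathbb E[U_j\mid\mathcal F_{j-1}]=(1-1/N)U_{j-1}$. Define

$$\mathcal M(B)=\sum_{j=t+1}^k\chi_j\big(U_j-\mathbb E[U_j\mid\mathcal F_{j-1}]\big),\qquad\chi_j=\mathbb 1\{Z_{t+1},\dots,Z_j\le2\}.$$

This is linear in $B$ and centred given $\mathcal F_t$. For $B=A_m^\circ$, Lemma A.2 and (B.4) give $U_j\prec(\delta+\|f_j\|^2)\sqrt\tau$. Hence $U_t$ and $N^{-1}\sum_jU_j$ are both $O_\prec(\delta\sqrt\tau)$. We conclude that, simultaneously for $m\in J$,

$$\langle z,A_mz\rangle=\mathcal M(A_m^\circ)-\sigma_k^2T_m/|w|_1+O_\prec(\delta\sqrt\tau).\tag{B.6}$$

**Step 3: second moments.** The recursion for pairs used here is the one underlying [4, 15, 5]. We also need its analogue for triples.

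Put $y_j=S_{j-1}(Q_{j-1}f_j^2)$. The variance formula for U-statistics and (A.2) give

$$\operatorname{Var}(U_j\mid\mathcal F_{j-1})\le4Z_j\big\langle y_j,(BS_{j-1}(f_{j-1}))^{(2)}\big\rangle+2Z_j^2\langle y_j,B^{(2)}y_j\rangle.$$

For $\varphi,\varphi'\ge0$, writing $Q$ for $Q_{j-1}$, we also have

$$\mathbb E\big[\langle S_j(\varphi),B^{(2)}S_j(\varphi')\rangle\mid\mathcal F_{j-1}\big]\le\langle S_{j-1}(Q\varphi),B^{(2)}S_{j-1}(Q\varphi')\rangle,$$

$$\mathbb E\big[\langle S_j(\varphi),(BS_j(f_j))^{(2)}\rangle\mid\mathcal F_{j-1}\big]\le\big\langle S_{j-1}(Q\varphi),\,(BS_{j-1}(f_{j-1}))^{(2)}+Z_jB^{(2)}y_j\big\rangle.$$

To obtain the last inequality, expand the left side over triples $(i_1,i_2,i_3)$ of particles, with $i_1$ carrying $\varphi$. Terms with $i_1\in\{i_2,i_3\}$ vanish, because $B$ has zero diagonal. Distinct triples give the first term on the right, and triples with $i_2=i_3$ give the second, each with a factor at most one.

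Iterate these inequalities back to time $t$, using that $\chi_j$ is predictable and nonincreasing. With $\bar y_j=S_t(Q_{t,j}f_j^2)$, the $j$th increment of $\mathcal M(B)$ has second moment, given $\mathcal F_t$, at most

$$8\big\langle\bar y_j,(BS_t(f_t))^{(2)}\big\rangle+16\sum_{t<j'<j}\langle\bar y_j,B^{(2)}\bar y_{j'}\rangle+8\langle\bar y_j,B^{(2)}\bar y_j\rangle.$$

Summing over $j$, with $\bar y=\sum_{j=t+1}^k\bar y_j$, we get

$$\mathbb E[\mathcal M(B)^2\mid\mathcal F_t]\le8|\bar y|_\infty|BS_t(f_t)|^2+8\langle\bar y,B^{(2)}\bar y\rangle.\tag{B.7}$$

To evaluate the last term, let $\mathcal R$ be symmetric and $\mathcal F_s$-measurable, with zero diagonal and $0\le\mathcal R\le\bar A^{(2)}$. By (B.3), its total sum is $O_\prec(\tau)$ and its row sums are $O_\prec(\sqrt\tau)$. Hence $\|\mathcal R\|_F\le|\mathcal R\mathbf 1|\prec\tau^{3/4}$.

Let $j\in[\![t,k]\!]$ and $\|\varphi\|\prec1$. By (A.1), the entries of $S_j(\varphi)-D_j(\varphi)-(\eta_j\varphi)w$ are $O_\prec(\delta)$. Lemma A.2 now yields

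$$\langle S_j(\varphi),\mathcal RS_j(\varphi)\rangle=(\eta_j\varphi)^2\langle w,\mathcal Rw\rangle+O_\prec(\delta\tau).\tag{B.8}$$

Take at most $N$ symmetric, $\mathcal F_s$-measurable zero–one matrices $A$ whose sum is at most $A_{m_-}$. By (B.4), Lemma A.2(i) and $\|f_t\|\prec\delta$,

$$\sum_A|A^\circ S_t(f_t)|^2\prec|\bar A\bar x|^2+\delta^2\|\bar A\|_F^2\prec\delta^2\tau.$$

Combine this with (B.7), (B.5), and (B.8) for $\mathcal R=\sum_A(A^\circ)^{(2)}$. The result is

$$\sum_A\mathbb E[\mathcal M(A^\circ)^2\mid\mathcal F_t]\le8\sigma_k^4\sum_A\langle w,Aw\rangle+O_\prec(\delta\tau).\tag{B.9}$$

From now on let $B=A^\circ_{m_+}$. Since $\sigma_k^2\ge\theta$, (B.9) implies that w.o.p.

$$\mathbb E[\mathcal M(B)^2\mid\mathcal F_t]\le9\sigma_k^4\tau,\qquad\mathbb E\Big[\max_{m\in J}\mathcal M(A_m^\circ-B)^2\ \Big|\ \mathcal F_t\Big]\le\frac{9\sigma_k^4\tau}L.\tag{B.10}$$

The second bound follows by the Rademacher–Menshov argument. List the distinct matrices $A_m$, $m\in J$, in increasing order, and group their increments into dyadic blocks on $L$ scales. Each $A_m-A_{m_+}$ is a sum of at most one block per scale. On each scale, the values $\langle w,Aw\rangle$ of the blocks sum to at most $L^{-3}\tau$. The Cauchy–Schwarz inequality and (B.9) give the bound $L^2(8\sigma_k^4L^{-3}\tau+O_\prec(\delta\tau))$.

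**Step 4: a lower bound on the fluctuations.** For now, take expectations given $\mathcal F_{k-1}$. Let $\tilde\zeta^i$ be independent copies of the summands $\zeta^i$ of $S_k(F_k)$. Put

$$c_{ii'}=\tfrac14\langle\zeta^i-\tilde\zeta^i,B(\zeta^{i'}-\tilde\zeta^{i'})\rangle^2,\qquad\Gamma=\sum_{i<i'}c_{ii'}.$$

Choosing between $\zeta^i$ and $\tilde\zeta^i$ by independent uniform signs preserves the law of $U_k$. It turns $U_k-\mathbb EU_k$ into a polynomial of degree two in the signs, whose second-order coefficients have sum of squares $\Gamma$. By (3.4),

$$\mathbb E|U_k-\mathbb EU_k|\ge\tfrac19\,\mathbb E\sqrt\Gamma.$$

The covariance of $\zeta^1$ is $\Sigma=Z_k\operatorname{Diag}(y_k)/N-\mu\mu^\top$, where $\mu=S_{k-1}(f_{k-1})/N$. We have $\mathbb E\Gamma=\binom N2\operatorname{tr}(B\Sigma B\Sigma)$ and

$$N^2\operatorname{tr}(B\Sigma B\Sigma)\ge Z_k^2\langle y_k,B^{(2)}y_k\rangle-2NZ_k\langle y_k,(B\mu)^{(2)}\rangle .$$

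The last term is $O_\prec(\tau/N)$. So (B.8) gives $\mathbb E\Gamma\ge v_{k,k}^2[B]^2/2-O_\prec(\delta\tau)$.

On an $\mathcal F_{k-1}$-measurable event of overwhelming probability, $c_{12}\le\bar K^C$ and

$$\mathbb E[c_{13}\mid\zeta^1,\tilde\zeta^1]\le\bar K^C|B(\zeta^1-\tilde\zeta^1)|^2/N\le\bar K^{C'}\sqrt\tau/N.$$

The last inequality holds because, by (B.3), the columns of $B$ have squared norm $O_\prec(\sqrt\tau)$. Consequently,

$$\operatorname{Var}\Gamma\le\binom N2\big(\mathbb Ec_{12}^2+2N\,\mathbb Ec_{12}c_{13}\big)\prec\sqrt\tau\,\mathbb E\Gamma.$$

If $\mathbb E\Gamma>0$, then $\mathbb E\sqrt\Gamma\ge\sqrt{\mathbb E\Gamma}-(\operatorname{Var}\Gamma/\mathbb E\Gamma)^{1/2}$. In all cases we obtain

$$\mathbb E|U_k-\mathbb EU_k|\ge v_{k,k}[B]/13-O_\prec(\sqrt{\delta\tau}).$$

Now condition on $\mathcal F_t$ instead. By Markov's inequality, an event of overwhelming probability has, w.o.p., conditional probability at least $1-1/N$. The last increment of a martingale has $L^1$ norm at most twice that of its terminal value. Therefore

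$$\mathbb E\big[|\mathcal M(B)|\ \big|\ \mathcal F_t\big]\ge v_{k,k}[B]/30-O_\prec(\sqrt{\delta\tau}).\tag{B.11}$$

**Step 5: conclusion.** We continue to condition on $\mathcal F_t$. Put

$$q=\sqrt\tau/|w|_1\le1,\qquad\Upsilon=q-\mathcal M(B)/(\sigma_k^2\sqrt\tau).$$

By (B.10), $\mathbb E\Upsilon^2\le10$. If $q\ge1/4$, then $\mathbb E\Upsilon^+\ge\mathbb E\Upsilon\ge1/4$.

Suppose that $q<1/4$. Every $m_+$-family satisfies $w(\mathcal C)(w(\mathcal C)-|w|_\infty)\le\tau$, so $w(\mathcal C)\le\sqrt\tau+|w|_\infty$. For $A=A_{m_+}$ this gives $|\alpha|_\infty\le q+o(1)$, and (B.5) gives $[B]^2\ge\tau/4$. Since $\mathcal M(B)$ is centred and $k$ is good, (B.11) yields

$$\mathbb E\Upsilon^+\ge\frac{\mathbb E|\mathcal M(B)|}{2\sigma_k^2\sqrt\tau}\ge\frac\theta{120}-o(1).$$

In both cases $\mathbb E\Upsilon^+\ge\theta/200$. The Cauchy–Schwarz inequality gives $\mathbb P(\Upsilon\ge\theta/400)\ge(\theta/400)^2/10$.

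By (B.10), $\max_{m\in J}|\mathcal M(A_m^\circ-B)|\le\theta\sigma_k^2\sqrt\tau/800$ except with probability $o(1)$. When both events occur and (B.6) holds, we have for all $m\in J$

$$\langle z,A_mz\rangle\le\sigma_k^2\sqrt\tau\,\big(-\theta/800+o(1)\big)<0 .$$

This proves the lemma. ∎

### B.3. Leaving all cells

**Lemma B.3.** *Let $\nu\le\ell^5$ and $k_0\ge s+r$ be deterministic, with $k_1=k_0+2\nu r^2\le n$. Suppose that $J_0,\dots,J_{\nu-1}$ cover $[\![m_0,s-1]\!]$ w.o.p. Suppose also that, for $Y$ in an event of probability tending to one, (B.2) holds for all $k\in[\![k_0,k_1]\!]$. Then, unconditionally,*

$$\mathbb P(R_{k_0}\ge m_0,\ R_{k_1}<s)\to0.$$

*Proof.* By Assumption 3 and (2.2), $p_\theta:=\sup_k\mathbb P(k\text{ is not good})\to0$ as $\theta\to0$. With probability at least $1-2p_\theta$, at least half of the times $k_0+jr$, $j\in[\![1,2\nu r]\!]$, are good. Given such a $Y$, allocate $r$ successive good times to each of $J_{\nu-1},\dots,J_0$, in this order.

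Call a time *successful* if the event of Lemma B.2 occurs for its cell. The times are at least $r$ apart. By successive conditioning, the probability that some cell has no successful time is at most

$$\nu(1-10^{-7}\theta^2)^r+o(1)\to0.$$

At a successful time $k$ for $J_i$, we have $R_k\notin J_i$. Otherwise $R_{k-1}\le R_k<s$, and $s$ would be an admissible root with a strictly larger estimate.

The intervals $J_{\nu-1},\dots,J_0$ are arranged from left to right, and the root never decreases. Starting at or above $m_0$, it therefore passes them one after another. Finally, let $\theta\to0$. ∎

*Proof of Proposition 3.2.* We apply Lemma B.3 twice.

*Recovery from an arbitrary genealogy.* Let $m_0=0$ and $s=n-2\lceil\ell^5\rceil$, and suppose that $s\ge1$. Take $k_0=s+\lceil\ell^2\rceil$ and $L=\lceil2\ell\rceil$, so that $2^{L-1}\ge N$. Condition (B.2) holds, since $\beta\le N$ and $|x|^2\prec N\rho^{2\ell^2}$. By (B.1), $\nu=O(\ell^4)$ cells suffice. Hence $k_1-s=O(\ell^{9/2})$, and with probability tending to one,

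$$R_k\ge n-2\lceil\ell^5\rceil\quad\text{for all }k\ge(n-\lceil\ell^5\rceil)\vee0.\tag{B.12}$$

If $s\le0$, then (B.12) is trivial.

*The sharp bound.* Now take

$$m_0=(n-2\lceil\ell^5\rceil)\vee0,\qquad s=n-\Big\lceil\frac{(1+2\epsilon)\ell}{4\gamma_0}\Big\rceil,\qquad k_0=s+\Big\lceil\frac{(1+\epsilon)\ell}{4\gamma_0}\Big\rceil.$$

We claim that $R_n\ge s$ with probability tending to one, and we may assume that $s\ge1$.

Since $m_0\in\mathcal T$, Lemma B.1 gives $\beta\prec1$, and so $T_{m_0}\prec N$. Only $O(\ell^5)$ generations are involved, so we can take $L=\lceil10\log\ell\rceil$. The number of cells needed is then $O(L^3\ell^{1/8})$, and $\nu=r$ suffices. Thus $k_1-k_0=2r^3=o(\ell)$, and $k_1\le n$ for large $N$.

By (3.1), with probability tending to one, $v_{s,k}\le N^{-1/2-\epsilon/4}$ for all $k\in[\![k_0,n]\!]$. For such $Y$, Lemma A.1(i) gives

$$|x|^2=Z_s^2N\eta_s^N[(Q_{s,k}F_k)^2]\prec Nv_{s,k}+\sqrt N\rho^{2(k-s)}\le N^{1/2-c}$$

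for some $c>0$. This implies (B.2). By (B.12), $R_{k_0}\ge m_0$ with probability tending to one, so Lemma B.3 proves the claim. Since $\epsilon$ is arbitrary, the proposition follows. ∎

## Appendix C. Proof of Proposition 4.1

The use of log-concavity to prove forgetting is in the spirit of Whiteley [19]. The description of the forgetting rate through an exterior product goes back to Atar and Zeitouni [1].

Below, $\Xi_j$ denotes a moderate sequence of functions of $Y$. It may change from line to line, but it never depends on the terminal time $n$. Put $\varsigma^2=\sigma_u^2/(1-a^2)$.

Convexity gives $\psi(x)\ge c|x|-1$ for some $c>0$. It follows that $(|z_j|)$ is moderate, and that $\Psi_j=\psi_j:=\psi(\cdot-z_j)$ satisfies

$$c|x|-\Xi_j\le\Psi_j(x)\le\Xi_je^{C|x|}.\tag{C.1}$$

### C.1. Backward functions

We need the next lemma in dimensions one and four. Let $\mathsf E_x$ denote expectation for the chain $X_{j+1}=aX_j+\sigma_uU_{j+1}$ in $\mathbb R^d$ started from $x$, with $Y$ held fixed.

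**Lemma C.1.** *Let $(\Psi_j)$ be a stationary ergodic sequence of nonnegative convex functions on $\mathbb R^d$ satisfying (C.1). Put*

$$b_{m,n}(x)=\mathsf E_x\exp\Big(-\sum_{j=m+1}^n\Psi_j(X_{j-m})\Big).$$

*Then, for all $n\ge m$ and all $x$,*

$$e^{-\Xi_m(1+|x|^2)}\le\frac{b_{m,n}(x)}{b_{m,n}(0)}\le\frac{e^{\Xi_m+\Psi_m(x)}}{1+|x|}.\tag{C.2}$$

*Moreover, $n^{-1}\log b_{0,n}(0)$ converges a.s. to a finite constant.*

*Proof.* The function $u_j=-\log b_{j,n}$ is smooth. It is convex, because marginals of log-concave functions are log-concave [3]. Let $\mathsf P_j(x,\cdot)$ be the law proportional to $e^{-\Phi}\,\mathcal N(ax,\sigma_u^2I)$, where $\Phi=\Psi_{j+1}+u_{j+1}$. Differentiation gives

$$\nabla u_j(0)=-a\sigma_u^{-2}\int x\,\mathsf P_j(0,dx),\qquad\nabla^2u_j=a^2\sigma_u^{-2}I-a^2\sigma_u^{-4}\operatorname{Cov}\mathsf P_j\preceq\sigma_u^{-2}I.$$

Let $p_j=|\nabla u_j(0)|$, and let $q^2$ be the second moment of $\mathsf P_j(0,\cdot)$. Integration by parts gives

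$$q^2/\sigma_u^2+\int x\cdot\nabla\Phi(x)\,\mathsf P_j(0,dx)=d.$$

By convexity, $x\cdot\nabla\Phi(x)\ge\Phi(x)-\Phi(0)\ge-\Psi_{j+1}(0)-p_{j+1}|x|$. Hence $q^2/\sigma_u^2\le d+\Psi_{j+1}(0)+p_{j+1}q$, and

$$p_j\le aq/\sigma_u^2\le ap_{j+1}+\sigma_u^{-1}\sqrt{d+\Psi_{j+1}(0)}.$$

Since $p_n=0$, we get $p_j\le\Xi_j$. Together with the Hessian bound, this proves the lower bound in (C.2).

Jensen's inequality and the Hessian bound also give $u_j(0)\le u_{j+1}(0)+\Xi_j$. For $k\le n-m$, convexity of $u_{m+k}$ gives

$$b_{m,n}(x)\le\mathsf E_xb_{m+k,n}(X_k)\le b_{m+k,n}(0)\exp\big(p_{m+k}a^k|x|+\varsigma^2p_{m+k}^2/2\big).$$

Choose $k=(n-m)\wedge\lceil\log(1+|x|)/\log(1/a)\rceil$. Then either $p_{m+k}=0$ or $a^k|x|\le1$. Therefore

$$\log\frac{b_{m,n}(x)}{b_{m,n}(0)}\le\sum_{j=0}^k\Xi_{m+j}\le(1+k)^2\sum_{j\ge0}\frac{\Xi_{m+j}}{(1+j)^2}\le\Xi_m\sqrt{1+|x|}.$$

Since $\Psi_m(x)\ge c|x|-\Xi_m$, the upper bound in (C.2) follows.

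Finally, $\Lambda_{m,n}=\log\sup_xe^{-\Psi_m(x)}b_{m,n-1}(x)$ is a stationary, subadditive and nonpositive process. Jensen's inequality gives $\mathbb E\Lambda_{0,n}\ge-Cn$. By Kingman's theorem [14] and ergodicity, $\Lambda_{0,n}/n$ converges a.s. to a finite constant. By (C.2), $|\Lambda_{0,n+1}-\log b_{0,n}(0)|\le\Xi_0$. ∎

### C.2. Verification of the assumptions

From now on, $b_{m,n}$ refers to $d=1$ and $\Psi_j=\psi_j$.

**Assumption 1.** Call a density $e^{-V}$ *$\kappa$-log-concave* if $V(x)-x^2/(2\kappa)$ is convex. Integration by parts shows that its second moment about the mode is at most $\kappa$. The parameters $\kappa$ add under convolution [3]. Since $a^2\varsigma^2+\sigma_u^2=\varsigma^2$, all $\eta_m$ and $\phi_m$ are $\varsigma^2$-log-concave.

The mode of $\phi_m$ lies between $z_m$ and the mode of $\eta_m$. Hence

$$|\phi_m(\mathrm{id})|\le|\eta_m(\mathrm{id})|+|z_m|+2\varsigma,\qquad\eta_{m+1}(\mathrm{id})=a\,\phi_m(\mathrm{id}).$$

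So the second moments of $(\phi_m)$ are moderate. By Jensen's inequality, the density of $\eta_m=\phi_{m-1}M_{m-1}$ is at least $e^{-\Xi_m}$ on $[-1,1]$. The same bound clearly holds for $\eta_0$. With (C.1) and (C.2), this gives

$$e^{-\Xi_m}\le\eta_m(g_mb_{m,n})/b_{m,n}(0)\le e^{\Xi_m}.\tag{C.3}$$

Since $Q_{m,n+1}1=g_mb_{m,n}/\eta_m(g_mb_{m,n})$, we obtain, for $n>m$,

$$e^{-\psi_m(x)-\Xi_m(1+x^2)}\le Q_{m,n}1(x)\le e^{\Xi_m}/(1+|x|).\tag{C.4}$$

As $G_n=Q_{n,n+1}1$, this also bounds $\|G_n\|$ and $\|F_n\|$ as required.

For $n>m$, the ratio $Q_{m,n}f/Q_{m,n}1$ results from applying to $f$ a product of $n-m$ Markov kernels. Each has the form $\mathsf P(x,\cdot)\propto e^{-\Phi}\mathcal N(ax,\sigma_u^2)$ with $\Phi$ convex, and so has variance at most $\sigma_u^2$. Moreover,

$$(\mathsf Pf)'(x)=a\sigma_u^{-2}\operatorname{Cov}_{\mathsf P(x,\cdot)}(f,\mathrm{id}).$$

Hence $\operatorname{Lip}(\mathsf Pf)\le a\min(\operatorname{Lip}f,\|f\|/\sigma_u)$, and the ratio has Lipschitz constant at most $a^{n-m}\|f\|/\sigma_u$.

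If $\eta_nf=0$, the ratio has mean zero under the probability measure $Q_{m,n}1\cdot\eta_m$. By (C.4), this measure has first absolute moment at most $e^{\Xi_m}$. Using (C.4) once more, we get $\|Q_{m,n}f\|\le e^{\Xi_m}a^{n-m}\|f\|$.

**Assumption 2.** By convexity,

$$\psi(ax+\sigma_uU-z_{j+1})\le a\,\psi(x-z_j)+(1-a)\,\psi\Big(\frac{az_j-z_{j+1}+\sigma_uU}{1-a}\Big).$$

Since $\psi$ grows at most exponentially, $M_j\psi_{j+1}\le a\psi_j+e^{\Xi_j}$. By Chebyshev's covariance inequality, reweighting by $e^{-\psi_j}$ cannot increase the mean of $\psi_j$. This device is used in [7] and in earlier work cited there. It gives

$$\mathbb E[\eta_{j+1}^N\psi_{j+1}\mid\mathcal F_j]\le a\,\eta_j^N\psi_j+e^{\Xi_j}.$$

By (2.1) and Markov's inequality, the family $\{\eta_m^N\psi_m:m\ge0,\ N\ge1\}$ is tight. At least half of the particles satisfy $\psi_m(\xi_m^i)\le2\eta_m^N\psi_m$. For these particles, (C.1) and (C.4) bound $1/Q_{m,n}1(\xi_m^i)$ by a tight quantity that does not depend on $i$ or $n$.

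**Assumptions 3 and 4.** Let $X$ and $X'$ be independent copies of the chain, started from $x$ and $x'$. Then $(X+X')/\sqrt2$ and $(X'-X)/\sqrt2$ are again independent copies of it. For $(p,q)\in\mathbb R\times\mathbb R^3$, define

$$\hat\Psi_j(p,q)=\psi_j\Big(\frac{p-|q|}{\sqrt2}\Big)+\psi_j\Big(\frac{p+|q|}{\sqrt2}\Big).$$

With a real variable $t$ in place of $|q|$, this expression is jointly convex and even in $t$, hence nondecreasing for $t\ge0$. So $\hat\Psi_j$ is convex on $\mathbb R^4$, and it satisfies (C.1). Let $\hat b_{m,n}$ be the corresponding functions of Lemma C.1.

We use the classical relation between the odd part of the Gaussian kernel and its radial part in three dimensions. Let $\mathbf U$ be standard Gaussian in $\mathbb R^3$, and let $\mathsf n$ be the $\mathcal N(0,\sigma_u^2)$ density. For $\mu=a|q|>0$, the variable $|aq+\sigma_u\mathbf U|$ has density $(y/\mu)\{\mathsf n(y-\mu)-\mathsf n(y+\mu)\}$ on $y>0$. Therefore, for bounded even $\varphi$ and $|q|=|t|$,

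$$\mathsf E\big[(at+\sigma_uU)\,\varphi(at+\sigma_uU)\big]=at\,\mathsf E\,\varphi(|aq+\sigma_u\mathbf U|).$$

Applying this identity $n-m$ times, backwards in time, gives

$$\mathsf E_{x,x'}\Big[(X'_{n-m}-X_{n-m})\prod_{j=m+1}^ng_j(X_{j-m})g_j(X'_{j-m})\Big]=a^{n-m}(x'-x)\,\hat b_{m,n}(p,q),\tag{C.5}$$

where $p=(x+x')/\sqrt2$ and $|q|=|x'-x|/\sqrt2$.

The left side of (C.5) is $b_{m,n}(x)b_{m,n}(x')$ times the difference between the means of the filters started from $x'$ and from $x$. Letting $x,x'\to0$ shows that

$$\kappa_{m,n}=a^{n-m}\,\hat b_{m,n}(0)/b_{m,n}(0)^2.$$

By Lemma C.1, $-n^{-1}\log\kappa_{0,n}$ converges a.s. to a finite constant $\gamma$.

It remains to compare $v_{m,n}$ with $\kappa_{m,n}^2$. Put $H=Q_{m,n+1}1$, $f=Q_{m,n}F_n$, and

$$\mathcal W(x,x')=H(x)f(x')-H(x')f(x).$$

Then $\mathcal W$ equals (C.5) multiplied by $g_m(x)g_m(x')/\eta_m(g_mb_{m,n})^2$. By (C.3), and (C.2) in dimension four,

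$$|\mathcal W|\le e^{\Xi_m}\kappa_{m,n}\ \text{ on }\mathbb R^2,\qquad|\mathcal W(x,x')|\ge e^{-\Xi_m}\kappa_{m,n}|x'-x|\ \text{ on }[-1,1]^2.$$

Since $\eta_mH=1$ and $\eta_mf=0$, we have $f(x')=\int\mathcal W(x,x')\,\eta_m(dx)$. This gives $v_{m,n}\le e^{\Xi_m}\kappa_{m,n}^2$.

Conversely, $\iint\mathcal W^2\,d\eta_m\,d\eta_m\le4\|H\|^2v_{m,n}$, and the density of $\eta_m$ is at least $e^{-\Xi_m}$ on $[-1,1]$. Altogether,

$$|\log v_{m,n}-2\log\kappa_{m,n}|\le\Xi_m\qquad\text{for all }n\ge m.$$

By stationarity, the law of $(\kappa_{m,m+\lambda})_{\lambda\ge0}$ does not depend on $m$. The almost sure convergence above therefore gives the limit in Assumption 4. Finally, $v_{0,n}\le K_0^2K_n^4a^{2n}$ shows that $\gamma\ge\log(1/a)>0$. Thus Assumption 4 holds, and with it Assumption 3. ∎
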